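# Sharp Schatten-class thresholds for learning with operator-valued kernels from pairwise independent examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression with operator-valued kernels from $\ell$ pairwise independent examples, assuming bounded outputs and a risk minimizer in the unit ball. We determine the worst-case order of the excess risk, at fixed confidence, under a Schatten $p$-norm bound on the kernel and a Schatten $q$-norm bound on the covariance operator, for $2\le p\le\infty$ and $1\le q\le p$. Among estimators with values in the hypothesis space, regularized least-squares is optimal. It attains $\ell^{-1/2}$ exactly when $p=2$ or $q=1$, which are the two spectral hypotheses of De Vito and Caponnetto. For unrestricted estimators the threshold moves from $p=2$ to $p=4$, and our bounds match except for a factor $\log^2\ell$ at $p=4$.

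## 1 Introduction

De Vito and Caponnetto [3] bounded the excess risk of regularized least-squares (RLS) with an operator-valued kernel $K$ under two spectral hypotheses: $K(x,x)$ is bounded in Hilbert–Schmidt norm, and the covariance operator $T$ is trace class. When only a bound on $\operatorname{Tr}T$ is known, their theorem gives the order $\ell^{-1/2}$.

Their proof uses independence only to control three averages of Hilbert space valued variables. Chebyshev's inequality does this for pairwise independent examples, at the price of a polynomial dependence on the confidence level. We ask how far the two hypotheses can be relaxed in that generality.

Assume $\|K(x,x)\|_p\le1$ and $\|T\|_q\le1$ in Schatten norms, with $2\le p\le\infty$ and $1\le q\le p$. Assume also that the outputs, and a risk minimizer in the hypothesis space $\mathcal H$, have norm at most one. Put

$$\gamma=\frac{1-1/q}{1+1/q-2/p},\qquad 
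\varepsilon_\ell=\ell^{-\frac12+\frac\gamma6\left(1-\frac2p\right)},\qquad 
\varepsilon'_\ell=\ell^{-\frac12+\frac\gamma6\left(1-\frac4p\right)_+}.\tag{1}$$

We prove the following for pairwise independent examples and any fixed confidence level. The upper bounds hold for every admissible kernel, and the lower bounds for one explicit kernel for each $p$.

* The optimal order for estimators with values in $\mathcal H$ is $\varepsilon_\ell$, and RLS attains it. So either hypothesis of [3] suffices for $\ell^{-1/2}$, but relaxing both exponents, however slightly, costs a power of $\ell$. A power is lost even if the regression function lies in $\mathcal H$.
* The optimal order for unrestricted estimators is $\varepsilon'_\ell$, up to a factor $\log^2\ell$ at $p=4$. It is attained by running RLS separately on the dyadic spectral bands of $K(x,x)$. For $2<p<\infty$ and $q>1$, this beats every estimator with values in $\mathcal H$ by a power of $\ell$ in the worst case.

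For instance, if $q=p$ the two exponents are $\frac{p+1}{3p}$ and $\min\{\frac12,\frac{p+2}{3p}\}$. The lower bound $\varepsilon_\ell$ holds even for three-wise independent examples, whereas four-wise independence gives RLS the order $\ell^{-1/2}$ for all $p$ and $q$.

The closest earlier results concern independent examples. Minimax rates were obtained in [2] for trace class kernels, with finite dimensional outputs in the lower bound. The trace condition was removed in [5], [7] for a scalar kernel times a fixed operator, and general bounded kernels are considered in [10]. In the scalar case, the sample size condition of [3] was weakened by matrix concentration [4] and by exchangeability [9]. Both arguments use more than pairwise independence. Bounds for dependent data, such as [8], rely on mixing, which pairwise independence does not imply. We know of no published work that identifies either threshold.

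Our examples borrow two ideas. A penalized coordinate that the whole sample misses is the device of [11]. The fact that $n$ three-wise independent fair bits can all agree with probability of order $1/n$ is classical; see [1]. To defeat every algorithm, we make the missed coordinate indistinguishable from coordinates that carry the signal. A different advantage of predicting outside the hypothesis class, for independent scalar data, is shown in [13].

Section 2 describes the learning problem. Section 3 contains the hypotheses and the auxiliary results. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

## 2 Learning from pairwise independent examples

Let $X$ be a Polish space, $Y$ a real separable Hilbert space and $\rho$ a probability measure on $X\times Y$. A training set $\mathbf z=(z_1,\dots,z_\ell)$, with $z_i=(x_i,y_i)$ and $\ell\ge2$, is a *$k$-wise independent sample from $\rho$* if each $z_i$ has law $\rho$ and any $k$ or fewer examples are independent.

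The expected risk and the regression function are

$$I[f]=\int\|f(x)-y\|^2\,d\rho(x,y),\qquad f_\rho(x)=\mathbb E[y\mid x].$$

An *algorithm* is a measurable, possibly randomized, rule that assigns to $\mathbf z$ a function $f_{\mathbf z}:X\to Y$. It may depend on the kernel and on $p,q,\ell$, but it is not given $\rho$ or its marginal. We call it *proper* if $f_{\mathbf z}\in\mathcal H$. The basic proper algorithm is RLS,

$$f_{\mathbf z}^\lambda=\operatorname*{argmin}_{f\in\mathcal H}\ \frac1\ell\sum_{i=1}^\ell\|f(x_i)-y_i\|^2+\lambda\|f\|_{\mathcal H}^2 .$$

As in [3], we study the *excess risk* $I[f_{\mathbf z}]-\inf_{\mathcal H}I$ in probability, and we do not require $f_\rho\in\mathcal H$.

## 3 Notations and preliminary results

We write $\|\cdot\|_p$ for the Schatten norm. Thus $\|\cdot\|_2$ is the Hilbert–Schmidt norm and $\|\cdot\|_\infty=\|\cdot\|$ is the operator norm. Throughout, $2\le p\le\infty$ and $1\le q\le p$.

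**Hypothesis 1** *The space $\mathcal H$ is a separable Hilbert space of functions $X\to Y$ with a weakly measurable reproducing kernel $K$, and $\|K(x,x)\|_p\le1$ for all $x$.*

Let $K_x:Y\to\mathcal H$ be the adjoint of evaluation at $x$, so that $K(x,x)=K_x^*K_x$. Put $T_x=K_xK_x^*$ and $T=\mathbb E\,T_x$, the integral being taken weakly.

**Hypothesis 2** *We have $\|y\|\le1$ almost surely and $\|T\|_q\le1$. The risk has a minimizer $f_{\mathcal H}$ over $\mathcal H$ with $\|f_{\mathcal H}\|_{\mathcal H}\le1$.*

Up to normalization, the setting of [3] is $(p,q)=(2,1)$. When $q=p$, the condition on $T$ follows from Hypothesis 1. The number $\gamma$ in (1) lies in $[0,1]$ and satisfies

$$\frac{1+\gamma}{2q}=\frac{1-\gamma}2+\frac\gamma p.\tag{2}$$

A bar denotes the average over the training set. If $\xi$ takes values in a Hilbert space and the sample is pairwise independent, expanding the square gives

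$$\mathbb E\|\bar\xi-\mathbb E\xi\|^2\le\mathbb E\|\xi\|^2/\ell.\tag{3}$$

Let $P=(P(x))_{x\in X}$ be a measurable family of orthogonal projections on $Y$, such as the spectral projections of $K(x,x)$ on a fixed interval. Put $U_x=K_xP(x)K_x^*$ and $U=\mathbb EU_x$, and define

$$\omega(P)=\min\{t\ge0:\ U\le2\bar U+t\}.$$

Note that $0\le U_x\le T_x$, and that $U_x$ has the same Schatten norms as $P(x)K(x,x)P(x)$.

**Lemma 1** *Assume Hypotheses 1 and 2 and pairwise independence.*

*(a) If $\|U_x\|_2^2\le h$ for all $x$, then $\mathbb E\,\omega(P)\le(h/\ell)^{1/2}$.*

*(b) If $\|U_x\|\le s$ for all $x$, where $s>0$, then $\mathbb E\,\omega(P)\le6(s/\ell)^{1/(q+1)}$.*

PROOF. Let $\Delta=U-\bar U$. Part (a) follows from $\omega(P)\le\|\Delta\|_2$ and (3).

Part (b) is trivial for $q=\infty$, since $\omega(P)\le1$. Otherwise let $\tau=(s/\ell)^{1/(q+1)}$, and let $\Pi$ be the spectral projection of $U$ on $(\tau,\infty)$. Its rank is at most $\tau^{-q}$, because $\|U\|_q\le1$. Put $W=\|U^{-1/2}\Pi\Delta\|_2$. From (3) and $U_x^2\le sU_x$ we get

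$$\mathbb EW^2\le s\operatorname{rank}(\Pi)/\ell\le\tau .$$

Write $f=f_1+f_2$ with $f_1=\Pi f$. Since $\Delta\le U$,

$$\begin{aligned}\langle f,\Delta f\rangle&=\langle f_2,\Delta f_2\rangle+\langle f_1,\Delta(f_1+2f_2)\rangle\\
&\le\tau\|f\|^2+2W\|U^{1/2}f\|\,\|f\|\le(\tau+2W^2)\|f\|^2+\tfrac12\langle f,Uf\rangle .\end{aligned}$$

Hence $\omega(P)\le2\tau+4W^2$. ∎

Let $I_P[f]=\mathbb E\|P(x)(f(x)-y)\|^2$, and let $f^\lambda_{\mathbf z,P}$ minimize over $\mathcal H$ the empirical version of $I_P[f]+\lambda\|f\|^2$. The next proof starts from the error representation used in [12].

**Proposition 2** *Assume Hypotheses 1 and 2 and pairwise independence. Suppose that $\|U_x\|\le s$ for all $x$ and $\mathbb E\,\omega(P)\le w$. If $\lambda\ge\max\{(s/\ell)^{1/2},(sw/\ell)^{1/3}\}$, then*

$$\mathbb E\big(I_P[f^\lambda_{\mathbf z,P}]-I_P[f_{\mathcal H}]\big)_+^{1/2}\le4\sqrt\lambda .$$

PROOF. Let $f^\lambda$ minimize $I_P[f]+\lambda\|f\|^2$. The minimum is at most $I_P[f_{\mathcal H}]+\lambda$. Expanding this quadratic functional around $f^\lambda$ gives, for all $f\in\mathcal H$,

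$$I_P[f]-I_P[f_{\mathcal H}]\le\lambda+\|(U+\lambda)^{1/2}(f-f^\lambda)\|^2.\tag{4}$$

The variable $\xi=K_xP(x)(y-f^\lambda(x))-\lambda f^\lambda$ is centered, and $\mathbb E\|\xi\|^2\le sI_P[f^\lambda]\le sI_P[0]\le s$. The normal equations give

$$f^\lambda_{\mathbf z,P}-f^\lambda=(\bar U+\lambda)^{-1}\bar\xi.\tag{5}$$

Since $U+\lambda\le2(\bar U+\lambda)+\omega(P)$, the right side of (4) at $f=f^\lambda_{\mathbf z,P}$ is at most

$$\lambda+2\|\bar\xi\|^2/\lambda+\omega(P)\|\bar\xi\|^2/\lambda^2 .$$

By (3) and the Cauchy–Schwarz inequality, its square root has expectation at most

$$\sqrt\lambda+\sqrt{2s/(\lambda\ell)}+\sqrt{sw/(\lambda^2\ell)}\le4\sqrt\lambda.\qquad∎$$

The lower bounds use random words in the alphabet $\{0,\bullet,+,-\}$. We call $+$ and $-$ *signs*. For $r=1$, or $r\ge4$ even, define a law $\pi$ on the alphabet by

$$\nu=r^2-3r+3,\qquad\pi(+)=\pi(-)=\frac1{2\nu},\qquad\pi(0)=\pi(\bullet)=\frac{\nu-1}{2\nu}.$$

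For $r=1$ this is the law of a fair sign.

**Lemma 3** *Let $u$ be a positive multiple of $2\nu$. Colour a finite set of positions with $r$ colours, using each at most $u$ times. Let $Q$ be the law of the word that has $+$ on one uniformly chosen colour and $0$ elsewhere. Then there is a law $D$ on words, with pairwise independent letters of law $\pi$, such that*

$$D\ge\frac1{8ru}\,Q .$$

*If $r=1$, the letters are three-wise independent.*

PROOF. We first construct a word $Z=(Z_1,\dots,Z_r)$ indexed by the colours. If $r=1$, it is a fair sign. If $r\ge4$, mark each index independently with probability $1/\nu$, and give the marked indices independent fair signs. Fill the other indices with $0$ and $\bullet$ as follows.

* With no mark, use a uniformly random arrangement of $r/2$ copies of each.
* With exactly one mark, use one fair choice for all of them.
* With more marks, use independent fair choices.

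Given the marks and signs, each unmarked letter is fair. So only pairs of unmarked indices need checking. Code $0,\bullet$ as $\pm1$. Given that two indices are unmarked, their correlation is

$$\frac{r-2}\nu\Big(1-\frac1\nu\Big)^{r-3}-\frac1{r-1}\Big(1-\frac1\nu\Big)^{r-2}=0,$$

because $\nu-1=(r-1)(r-2)$. Thus the $Z_k$ are pairwise independent with law $\pi$. Each word with one $+$ and $r-1$ zeros has probability $\frac1{4\nu}(1-\frac1\nu)^{r-1}\ge\frac1{8r^2}$. This lower bound also holds for $r=1$.

We now define $D$. With probability $1/u$, write $Z_k$ at every position of colour $k$, for all $k$. Otherwise, fill each colour class independently by drawing without replacement from its own urn of $u$ balls with composition $\pi$.

Two positions of different colours have law $\pi\otimes\pi$ in both cases. Two positions of the same colour show the letters $(a,b)$ with probability

$$\frac1u\,\delta_{ab}\pi(a)+\Big(1-\frac1u\Big)\frac{u\pi(a)\pi(b)-\delta_{ab}\pi(a)}{u-1}=\pi(a)\pi(b).$$

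The first case alone gives $D\ge Q/(8ru)$. For $r=1$, the law $D$ is invariant under reversing all signs, so products of three signs also have mean zero. ∎

## 4 Upper risk bounds

We begin with RLS.

**Theorem 4** *Assume Hypotheses 1 and 2.*

*(i) For a pairwise independent sample, $0<\eta<1$ and $\lambda=2\varepsilon_\ell$, with probability at least $1-\eta$,*

$$I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le32\,\eta^{-2}\varepsilon_\ell .$$

*(ii) For a four-wise independent sample and $\lambda=\ell^{-1/2}$, we have $\mathbb E\,I[f_{\mathbf z}^\lambda]-I[f_{\mathcal H}]\le36\,\ell^{-1/2}$.*

PROOF. **Step 1: pairwise independence.** Let $s_*=\ell^{-\gamma/p}$ and $\tau=\ell^{-1/2+\gamma(1/2-1/p)}$. Let $P(x)$ be the spectral projection of $K(x,x)$ on $(s_*,1]$.

If $p=\infty$, then $P=0$. Otherwise $\|U_x\|_2^2\le s_*^{2-p}$, so Lemma 1(a) gives $\mathbb E\,\omega(P)\le\tau$. Lemma 1(b) and (2) give

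$$\mathbb E\,\omega(\mathrm{Id}-P)\le6(s_*/\ell)^{1/(q+1)}=6\tau.$$

Adding the two operator inequalities yields $\mathbb E\,\omega(\mathrm{Id})\le7\tau$. Since $(\tau/\ell)^{1/3}=\varepsilon_\ell\ge\ell^{-1/2}$, Proposition 2 applies to the family $\mathrm{Id}$ with $s=1$ and $\lambda=2\varepsilon_\ell$. Markov's inequality proves (i).

**Step 2: four-wise independence.** We expand the resolvent once more, in the spirit of [6]. Take $P=\mathrm{Id}$ in (5) and put

$$B=T+\lambda,\qquad v=B^{-1}\xi,\qquad E=T-T_x,\qquad v_0=\mathbb E[Ev]/\ell .$$

Then

$$f_{\mathbf z}^\lambda-f^\lambda=\bar v+B^{-1}v_0+(B-\bar E)^{-1}\big(\bar E\bar v-v_0+\bar EB^{-1}v_0\big).\tag{6}$$

Both $v$ and $E$ are centered. Moreover $\|E\|\le1$, $\mathbb EE^2\le T\le B$, $\mathbb E\|B^{1/2}v\|^2\le1/\lambda$ and $\mathbb E\|v\|^2\le1/\lambda^2$. For a unit vector $g$,

$$|\langle B^{-1/2}g,\mathbb E[Ev]\rangle|=|\mathbb E\langle T_xB^{-1/2}g,v\rangle|\le1/\lambda .$$

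Using $1/\ell=\lambda^2$ and (3), we obtain

$$\mathbb E\|B^{1/2}\bar v\|^2\le\lambda,\qquad\|B^{-1/2}v_0\|\le\lambda,\qquad\mathbb E\|\bar EB^{-1}v_0\|^2\le\lambda^4 .$$

Writing $E_i,v_i$ for the values at $z_i$, we have

$$\ell^2(\bar E\bar v-v_0)=\sum_{i<j}(E_iv_j+E_jv_i)+\sum_i(E_iv_i-\mathbb E[Ev]).$$

Any two summands involve at most four examples, so they are orthogonal in mean square, as for an independent sample. Therefore

$$\mathbb E\|\bar E\bar v-v_0\|^2\le\frac2{\ell^2\lambda}+\frac1{\ell^3\lambda^2}\le3\lambda^3 .$$

Finally, $\|B^{1/2}(B-\bar E)^{-1}\|\le\sqrt2/\lambda$. So (6) gives

$$\mathbb E\|B^{1/2}(f_{\mathbf z}^\lambda-f^\lambda)\|^2\le\big(2+\sqrt2(\sqrt3+1)\big)^2\lambda\le35\lambda,$$

and (4) proves (ii). ∎

The critical quantity in Proposition 2 is the product $sw$. The factor $s$ is governed by the largest eigenvalues of $K(x,x)$, while $w$ may be governed by much smaller ones. An algorithm that may leave $\mathcal H$ can keep these scales apart.

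Let $p<\infty$, $n_0=\lceil\log_2\ell\rceil$ and $s_n=2^{-n}$. For $0\le n<n_0$, let $P_n(x)$ be the spectral projection of $K(x,x)$ on $(s_n/2,s_n]$. Define

$$w_n=\min\Big\{\big((s_n/2)^{2-p}/\ell\big)^{1/2},\ 6(s_n/\ell)^{1/(q+1)}\Big\},\qquad
\lambda_n=\max\big\{(s_n/\ell)^{1/2},(s_nw_n/\ell)^{1/3}\big\},$$

$$h_{\mathbf z}(x)=\sum_{n<n_0}P_n(x)\,f^{\lambda_n}_{\mathbf z,P_n}(x).$$

For $p=\infty$ no new algorithm is needed, since $\varepsilon_\ell'=\varepsilon_\ell$.

**Theorem 5** *Assume Hypotheses 1 and 2 with $p<\infty$, let the sample be pairwise independent, and let $0<\eta<1$. If $p\ne4$, then with probability at least $1-\eta$,*

$$I[h_{\mathbf z}]-I[f_{\mathcal H}]\le C_p\,\eta^{-2}\varepsilon'_\ell ,$$

*where $C_p$ depends only on $p$. If $p=4$, the same holds with an extra factor $\log^2\ell$.*

PROOF. Let $P_*=\mathrm{Id}-\sum_{n<n_0}P_n$. By orthogonality,

$$I[h_{\mathbf z}]=I_{P_*}[0]+\sum_{n<n_0}I_{P_n}[f^{\lambda_n}_{\mathbf z,P_n}].$$

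Since $\|P_*(x)f_{\mathcal H}(x)\|\le\ell^{-1/2}$, we have $I_{P_*}[0]-I_{P_*}[f_{\mathcal H}]\le2\ell^{-1/2}$. Lemma 1 gives $\mathbb E\,\omega(P_n)\le w_n$. Hence, by Proposition 2,

$$\mathbb E\big(I[h_{\mathbf z}]-I[f_{\mathcal H}]\big)_+^{1/2}\le\sqrt2\,\ell^{-1/4}+4\sum_{n<n_0}\sqrt{\lambda_n}.$$

The terms $(s_n/\ell)^{1/4}$ sum to $O(\ell^{-1/4})$. For the remaining terms,

$$(s_nw_n/\ell)^{1/3}\le C_p\min\Big\{s_n^{(4-p)/6}\ell^{-1/2},\ (s_n/\ell)^{\frac{q+2}{3q+3}}\Big\}.$$

If $p<4$, the square roots of the first expression form a geometric series with sum $O(\ell^{-1/4})$. If $p=4$, they sum to $n_0\ell^{-1/4}$.

If $p>4$, the first expression decreases in $s_n$ and the second increases. By (2), both equal $\varepsilon'_\ell$ at the scale $s_*=\ell^{-\gamma/p}$. Summing a geometric series on each side of $s_*$ gives $O(\sqrt{\varepsilon'_\ell})$. In each case Markov's inequality completes the proof. ∎

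## 5 Lower risk bounds

Let $Y$ have an orthonormal basis $e_0,e_1,\dots$. Let $X$ be the set of compact operators $x$ on $Y$ with $\|x^*x\|_p\le1$. It is a Polish space under the norm $\|\cdot\|_{2p}$. Consider the kernel

$$K(x,t)=xt^* .\tag{7}$$

Its space $\mathcal H$ consists of the maps $x\mapsto xf$ with $f\in Y$, and we identify it with $Y$. Hypothesis 1 holds, and $T_x=x^*x$. We write $f_j=\langle f,e_j\rangle$.

**Theorem 6** *Let $K$ be the kernel (7) and let $0<\eta<1$. There are $c_*>0$ and $\ell_0$, depending only on $p,q,\eta$, with the following property. For $\ell\ge\ell_0$ and every algorithm of a type listed below, there are a distribution $\rho$ satisfying Hypothesis 2 and a sample from $\rho$ of the listed type such that*

$$\mathbf P\big[I[f_{\mathbf z}]-I[f_{\mathcal H}]\ge c_*\delta_\ell\big]\ge1-\eta .$$

| | Algorithm | Sample | $\delta_\ell$ |
|---|---|---|---|
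| (i) | proper | three-wise independent | $\varepsilon_\ell$ |
| (ii) | arbitrary | pairwise independent, $f_\rho\in\mathcal H$ | $\varepsilon'_\ell$ |
| (iii) | proper | pairwise independent, $f_\rho\in\mathcal H$ | $\ell^{-\frac12+\min\{\gamma,\frac12\}\frac{(1-2/p)^2}{6-8/p}}$ |

PROOF. If $p=2$ or $q=1$, part (iii) follows from (ii). In (iii) we therefore assume $p>2$ and $q>1$. The constants in $\lesssim$ and $\asymp$ depend only on $p,q,\eta$, and $\ell$ is large.

**Step 1: parameters.** Fix $\mu\ge4$ with $5/\mu+e^{-\mu/8}\le\eta/2$. Choose the parameters as follows.

| | $\beta$ | $R$ | $m$ |
|---|---|---|---|
| (i) | $\gamma$ | not used | $\ell^{\beta(1-2/p)/3}$ |
| (ii) | $\gamma$ if $p>4$, otherwise $0$ | $\ell^{\beta(1+2/p)/3}$ | $r$ |
| (iii) | $\min\{\gamma,1/2\}$ | $\ell^{\beta(1-2/p)/(3-4/p)}$ | $R^{1-1/p}$ |

In (i) let $r=1$. In (ii) and (iii) let $r$ be the least even integer that is at least $\max\{4,(\ell^\beta/R)^{1/2}\}$. Put

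$$G=\lceil\ell^{(1-\beta)/2}\rceil,\qquad J=\lceil5000\mu\ell^\beta\rceil,\qquad N=GJ.$$

In (i) and (ii) we have $r\le4\ell^{\beta/3}$. In (iii) we have $r\le4\ell^{\beta/2}$ and $\beta\le1/2$. In all cases,

$$Gr^3\le128\ell,\qquad \frac{\ell}{Gr}\ge\frac{\sqrt\ell}8,\qquad N\ge\frac{5000\mu\ell}G,\qquad 1\le m=o(N).\tag{8}$$

Let $u$ be the least multiple of $2\nu$ that is at least $2\ell/(Gr)$. By (8), $u\le258\ell/(Gr)$, and so

$$\varphi:=\frac\mu{N-\mu m}\le\frac G{2500\,\ell}\le\frac1{8ru}.\tag{9}$$

Finally, let $a^2=c\,\ell^{-\beta/p}$ and $\theta^2=c/m$. The constant $c\in(0,1)$ will be chosen small, and the implied constants do not depend on it. From (2) and $\beta\le\gamma$,

$$a^2J^{1/p}\lesssim c,\qquad a^2N^{1/q}/G\lesssim c.\tag{10}$$

Substituting the three values of $m$ gives

$$a^2\theta^2/G\asymp c^2\ell^{-1/2+\beta(1/2-1/p)}/m\asymp c^2\delta_\ell .\tag{11}$$

**Step 2: an array of letters.** Divide the coordinates $1,\dots,N$ into $G$ groups of size $J$. Give each row $i\le\ell$ a uniform group $\Gamma_i$, and each pair $(i,j)$ a uniform colour in $\{1,\dots,r\}$, all independently. We call these data the *environment*. Column $j$ has a position in row $i$ when $j\in\Gamma_i$.

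Let $\Omega$ be the event that no column has more than $u$ positions of one colour. Chernoff's bound and (8) give $\mathbf P[\Omega^c]\le Nr\,e^{-\sqrt\ell/24}=o(1)$.

Fix a set $S$ of *signal* coordinates. Given the environment, fill the columns independently, using the laws of Lemma 3. Columns in $S$ have law $Q$, which is defined for every colouring. The other columns have law $D$ on $\Omega$, and independent letters of law $\pi$ on $\Omega^c$.

Condition on the colours chosen by the signal columns. The groups and signal letters of different rows are then independent, and their law does not depend on those choices. Given the environment as well, the remaining letters of any two rows are independent with law $\pi$.

Hence the rows are pairwise independent. If $r=1$, the same argument shows that they are three-wise independent. Each row has a uniform group and, given the group, independent letters. A letter outside $S$ has law $\pi$. A letter in $S$ is $+$ with probability $1/r$ and $0$ otherwise.

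**Step 3: the signal coordinates cannot be identified.** Independently of the environment and of each other, put each coordinate in $S$ with probability $\mu m/N$, in a set $\Phi$ of *impostors* with probability $\mu/N$, and otherwise in neither. Let $V=S\cup\Phi$.

On $\Omega$, fill the columns in $V$ according to $Q$, and the others according to $(D-\varphi Q)/(1-\varphi)$. This is a probability law by (9) and Lemma 3. On $\Omega^c$, proceed as in Step 2. A coordinate outside $S$ is an impostor with probability $\varphi$, so given $S$ the array has exactly the law of Step 2.

On $\Omega$, the law of the array depends on $(S,\Phi)$ only through $V$. Given the environment, $V$ and the array, the elements of $V$ are therefore impostors independently, each with probability $1/(m+1)$.

Let $F\subset V$ be any set computed from $V$, the array and independent randomness. We claim that with probability at least $1-\eta/2-o(1)$,

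$$|S|\le2\mu m,\qquad|\Phi|\le2\mu,\qquad|F\cap\Phi|+\frac{|S\setminus F|}m\ge1.\tag{12}$$

By Chebyshev's inequality, $\mu m/2\le|S|\le2\mu m$ and $|\Phi|\le2\mu$ except with probability $5/\mu$. If in addition $|F|<\mu m/4$, then $|S\setminus F|\ge m$. If $|F|\ge\mu m/4$, then on $\Omega$ the conditional probability that $F$ misses $\Phi$ is at most $e^{-|F|/(m+1)}\le e^{-\mu/8}$. This proves the claim.

In the next two steps we fix $S$ with $|S|\le2\mu m$ and turn each row into an example. The same map is applied to every row, so the independence properties are preserved.

**Step 4: the examples for (i).** Here every letter is a sign $\sigma_j=\pm1$, and $\sigma_j=1$ on $S$. To a row with group $\Gamma$ associate

$$y=e_0,\qquad xf=\sum_{j\in\Gamma}a_jf_je_j+b\Big(\sum_{j\in\Gamma}\sigma_jf_j\Big)e_0 .$$

Here $b=\theta a^2/m$, while $a_j=a/\sqrt m$ if $\sigma_j=1$ and $a_j=a$ otherwise.

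The operator $x^*x$ is a diagonal operator plus a positive rank one operator of trace $b^2J\lesssim c^3$. Thus

$$\|x^*x\|_p\le a^2J^{1/p}+b^2J,\qquad\|T\|_q\le a^2N^{1/q}/G+b^2J.$$

By (10), both are at most one for small $c$.

The only nonzero off-diagonal entries of $T$ join two signal coordinates of the same group, and they equal $b^2/G$. Also $T_{jj}=(a^2/m+b^2)/G$ on $S$, and $\mathbb E\,x^*y=(b/G)\sum_{j\in S}e_j$. The normal equation $Tf_{\mathcal H}=\mathbb E\,x^*y$ is therefore solved by the vector that vanishes off $S$ and has

$$(f_{\mathcal H})_j=\frac\theta{1+\theta^2a^2|S\cap\Gamma|/m}\qquad(j\in S\cap\Gamma).$$

For small $c$ these entries lie in $[\theta/2,\theta]$, and $\|f_{\mathcal H}\|^2\le2\mu c\le1$. So Hypothesis 2 holds.

For $f\in\mathcal H$ the excess risk is $\mathbb E\|x(f-f_{\mathcal H})\|^2$. Dropping the component along $e_0$ gives

$$I[f]-I[f_{\mathcal H}]\ge\frac{a^2}G\Big(\frac1m\sum_{j\in S}(f-f_{\mathcal H})_j^2+\frac12\sum_{j\in\Phi}f_j^2\Big).$$

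The examples are functions of the array alone, so Step 3 applies to $F=\{j\in V:(f_{\mathbf z})_j\ge\theta/4\}$. On the event (12), the excess risk is at least $a^2\theta^2/(32G)$.

**Step 5: the examples for (ii) and (iii).** Let $A=a$ in (ii), and $A^2=cR^{-1/p}$ in (iii). The choices of Step 1 give, in both cases,

$$A\ge a,\qquad\frac{A^2}r\asymp\frac{a^2}m,\qquad A^2R^{1/p}\le c,\qquad\theta^2A^2R\asymp c^2,\qquad m\lesssim R\asymp\frac J\nu .\tag{13}$$

We first truncate each row. If $\beta>0$ and more than $2J/\nu$ of its letters outside $S$ are signs, replace all those signs by $\bullet$. In that case $R$ is a positive power of $\ell$, so the probability that some row changes is at most $\ell e^{-J/(3\nu)}=o(1)$. If $\beta=0$, then $J\lesssim1=R$ and we change nothing. In either case every row now has $O(R)$ signs.

Let $x$ be the diagonal operator with entries $x_j$, and let $y=\sum y_je_j$. Outside the group of the row set $x_j=y_j=0$. Inside it, use the following values.

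| letter | $0$ | $\bullet$ | $+$ | $-$ |
|---|---|---|---|---|
| $x_j$ | $0$ | $a$ | $A$ | $A$ |
| $y_j$ | $0$ | $0$ | $\theta A$ | $-\theta A$ |

On $S$ we have $y_j=\theta x_j$. Off $S$ the signs are symmetric given $x$. Hence $f_\rho=\theta\sum_{j\in S}e_j$ belongs to $\mathcal H$, with $\|f_\rho\|^2\le2\mu c$.

The operator $T$ is diagonal. On $S$ its entries are $A^2/(Gr)$. At the other coordinates among $1,\dots,N$ they lie between $a^2/(2G)$ and $(a^2+A^2/\nu)/G$. By (13) and $\nu\ge r$,

$$T_{jj}\asymp\frac{a^2}{Gm}\quad(j\in S),\qquad T_{jj}\asymp\frac{a^2}G\quad(j\notin S,\ 1\le j\le N).\tag{14}$$

Now (10) and (13) give $\|x^*x\|_p\lesssim c$, $\|T\|_q\lesssim c$ and $\|y\|^2\lesssim c^2$. For small $c$, the inputs lie in $X$ and Hypothesis 2 holds.

The truncation depends on $S$. To apply Step 3, we define $F$ below by running the algorithm on the untruncated examples, and we set $F=\emptyset$ if one of their inputs is outside $X$. With probability $1-o(1)$ these are the actual examples, and we work on that event.

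**Step 5.1: proper algorithms, part (iii).** Take $F=\{j\in V:(f_{\mathbf z})_j\ge\theta/2\}$. The excess risk is $\sum_jT_{jj}(f_{\mathbf z}-f_\rho)_j^2$. By (14), on the event (12) it is $\gtrsim a^2\theta^2/G$.

**Step 5.2: arbitrary algorithms, part (ii).** Here $A=a$, so the truncation does not affect $x$. Given the group, its entries $x_k$ are independent and take the values $0$ and $a$. The value $a$ has probability $1/r$ on $S$, and probability $(\nu+1)/(2\nu)\in[1/2,4/7]$ off $S$.

Let $\mathbb E_{S,j}$ denote expectation over a fresh input, conditioned on its group containing $j$ and on $x_j=a$. Define $\mathbb E_{V,j}$ in the same way, with $V$ in place of $S$. The two product laws differ only at impostors, and each differing factor has likelihood ratio at least $1/3$. For every nonnegative function $\psi$, therefore,

$$\mathbb E_{S,j}\psi\ge3^{-|\Phi|}\,\mathbb E_{V,j}\psi.\tag{15}$$

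Write $h_j(x)=\langle f_{\mathbf z}(x),e_j\rangle$ and take

$$F=\{j\in V:\ \mathbb E_{V,j}h_j^2\ge a^2\theta^2/4\}.$$

This set depends only on $V$ and $f_{\mathbf z}$. For $j\in V\setminus F$, the triangle inequality gives $\mathbb E_{V,j}(h_j-a\theta)^2\ge a^2\theta^2/4$. Using (15) and $m=r$, on the event (12) we obtain

$$I[f_{\mathbf z}]-I[f_\rho]\ge\frac1{2G}\sum_{j\in F\cap\Phi}\mathbb E_{S,j}h_j^2+\frac1{Gr}\sum_{j\in S\setminus F}\mathbb E_{S,j}(h_j-a\theta)^2\ge3^{-2\mu}\,\frac{a^2\theta^2}{8G}.$$

**Step 6: conclusion.** By (11), in each case there is $c_*>0$ such that the event

$$|S|\le2\mu m\quad\text{and}\quad I[f_{\mathbf z}]-I[f_{\mathcal H}]\ge c_*\delta_\ell$$

has probability at least $1-\eta/2-o(1)\ge1-\eta$. Its conditional probability is then at least $1-\eta$ for some fixed $S$ with $|S|\le2\mu m$. That set gives the required distribution and sample. ∎

Parts (i) and (ii) match Theorems 4 and 5, apart from the logarithmic factor at $p=4$. Part (iii) locates the threshold for proper algorithms when $f_\rho\in\mathcal H$, but we do not claim that its exponent is sharp. We have not determined the rate of unrestricted algorithms under three-wise independence.
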